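# DATA SELECTION IN PLACE OF REPLAY: LIMITS AND THE POWER OF REPETITION IN LINEAR CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing which new-task examples to train on can reduce forgetting, but existing theory treats particular scoring rules. We ask what the best possible use of new-task data achieves in the linear teacher–student model, and whether it can match replay. Let $d$ be the latent dimension, $n$ the size of a Gaussian pool, and $k$ the number of output directions to be corrected. For nondegenerate tasks and $n\gtrsim dk^4$, the optimal advantage over uniform sampling, among all subsets and reweightings, has order $\min\{1,\sqrt{\log(n/d)/k}\}$. Selection therefore needs a pool exponential in $k$ to match replay. So does SGD in any order, if each example is used a bounded number of times. Our main result is that repetition removes this barrier. For $k$ up to order $d/\log d$, plain SGD on a polynomial pool, suitably ordered and repeated for polynomially many steps, reaches the replay solution to any fixed accuracy. More generally, it implements any prescribed contraction of rank $k$. This range is optimal up to the logarithm: when $k$ is proportional to $d$, we prove a forgetting floor for curricula of every length.

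## 1 INTRODUCTION

Replay and curvature-based penalties protect an old task by changing the training objective. Data selection leaves the learner alone and changes only which new-task examples it sees. Zheng et al. (2026) recently analyzed this approach in a linear teacher–student model. They showed that a novelty score improves the learning–retention trade-off, and found when a residual score helps or hurts.

Their analysis raises a broader question. Are the gains limited by the choice of score, or by the data? In particular, can new-task examples alone lead an unmodified learner to the solution that replay would find?

We study this question for arbitrary subsets, weights and orderings of a finite pool. The answer depends on the rank $k$ of the error to be corrected, which is at most the number of outputs. For polynomial pools and errors with comparable singular values, there are three regimes.

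| Error rank | One round of selection | Curricula with repetition |
|---|---|---|
| $k=O(\log d)$ | matches replay | match replay |
| $\log d\ll k\ll d/\log d$ | vanishing advantage | **match replay** |
| $k=\Theta(d)$ | vanishing advantage | cannot match replay in general |

The middle row is our main result. There, nothing done in a bounded number of passes gives a nonvanishing advantage over uniform sampling. Yet the same examples can steer SGD close to any prescribed error matrix that a contraction could produce.

## 2 RELATED WORK

**Continual learning theory.** We use the model of Hiratani (2024) and Zheng et al. (2026). The latter compare given scores with uniform sampling in the infinite-sample limit. Sanyal et al. (2025) analyze a loss-based weighting in a linear model. Neither work bounds what arbitrary rules can do. Evron et al. (2022) describe continual linear regression through products of projections, a view we apply to individual examples.

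**Data selection and teaching.** Hanneke et al. (2025) and, for vector outputs, Zhang (2026) study how few weighted examples recover the full-data fit. Ma et al. (2018) select subsets that improve estimation of the true model. Our target is neither the full-data fit nor the true new-task model. Iterative teaching (Liu et al., 2017) accelerates convergence under richness conditions on the pool. Shumailov et al. (2021) show that data order can manipulate SGD. Repetition also helps in learning multi-index models, by a different mechanism (Arnaboldi et al., 2024).

**Products of projections.** Projections onto slowly turning subspaces rotate a vector with little loss, a form of the Zeno effect (Aharonov & Vardi, 1980). Kopecká & Paszkiewicz (2017) simulate such rotations using three designed subspaces of an infinite-dimensional space. We borrow the idea of simulating new projections by words in given ones. Here the given hyperplanes are random, their normals are nearly orthogonal, and only polynomially many steps are allowed. Our impossibility results use a determinantal identity (Mutný et al., 2020) and a variant of Meany's (1969) determinant bound.

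## 3 SET-UP

**Teacher–student model.** Task $j\in\{1,2\}$ maps a latent $s\sim\mathcal N(0,I_d)$ to an input $A_js$ and a target $B_js$. We assume $A_j^\top A_j=I$. Up to scale, this is the leading-order model of Zheng et al. The student starts from $W_1$ with $W_1A_1=B_1$. Training on task-2 inputs gives $W=W_1+\Delta A_2^\top$, with population losses

$$\mathcal L_2=\|E-\Delta\|_F^2,\qquad \mathcal L_1=\operatorname{tr}(\Delta H\Delta^\top).$$

Here $E=B_2-W_1A_2$ is the error matrix, and $H=A_2^\top A_1A_1^\top A_2$ satisfies $0\preceq H\preceq I$. We normalize $\|E\|_F=1$ and set

$$k=\operatorname{rank}E,\qquad k_{\rm eff}=\|E\|^{-2}\le k,\qquad h=\operatorname{tr}(EHE^\top),$$

where $\|\cdot\|$ is the operator norm. We assume $h>0$.

**Selection and curricula.** The pool consists of $n\ge d$ independent task-2 examples with latents $s_1,\dots,s_n$. A *stage* chooses weights $w_i\ge0$ and a penalty $\lambda>0$. It minimizes the weighted squared error plus $\lambda$ times the squared distance from the current weights. The remaining error $R=E-\Delta$ changes by

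$$R\leftarrow R(I+\Sigma_w)^{-1},\qquad \Sigma_w=\lambda^{-1}\sum_iw_is_is_i^\top .$$

One stage covers every reweighting and every hard selection. An SGD step $R\leftarrow R(I-\eta s_is_i^\top)$ with $0\le\eta|s_i|^2<1$ is also a stage.

A *curriculum* is any finite sequence of stages, chosen with full knowledge of $E$, $H$ and the pool. It produces $R=EM$, where the contraction $M$ is the product of the stage matrices.

**The replay benchmark.** For a retention weight $\mu>0$, let $F=\mathcal L_2+\mu\mathcal L_1$. Its minimizer is

$$\Delta^*=E(I+\mu H)^{-1}.$$

We call $\Delta^*$ the *replay solution*. It results from joint training on unlimited data from both tasks, with updates in the span of the task-2 inputs. No learner confined to that span can do better.

Uniform sampling with unlimited data gives $\Delta=pE$, and the best gain is $p=1/(1+\mu h)$. Define the advantage

$$G(\Delta)=F(pE)-F(\Delta),\qquad G^*=G(\Delta^*).$$

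At matched task-2 loss, $G/\mu$ is the retention gap of Zheng et al.

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $d$ is large. "With high probability" means with probability tending to one as $d\to\infty$, for tasks fixed before the pool is drawn.

## 4 THEORY: OPTIMAL SELECTION

**Every selection rule has the same ceiling.** A weighted ridge solution is an average of interpolants of at most $d$ examples. There are too few such interpolants to steer many outputs at once (Appendix A).

**Theorem 1.** *Fix $T\ge1$. With probability at least $1-e^{-d}$, every curriculum with at most $T$ stages satisfies*

$$G\le C\sqrt{(1+\mu)G^*}\,\sqrt{\frac{T\log(en/d)}{k_{\rm eff}}}.$$

**A quadratic score attains the ceiling.** For $t\in(0,1)$, put

$$H_t=(1-t)hI+tH,\qquad \Delta_t=E(I+\mu H_t)^{-1},\qquad a_t=\frac{t}{t+(1-t)h}.$$

The path $\Delta_t$ joins uniform sampling to replay.

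**Theorem 2.** *We have $G(\Delta_t)\ge tG^*/(1+\mu)$ and $\|\Delta_t-\Delta^*\|_F\le\mu(1-t)$. There is a rule that keeps each example independently, with a probability determined by a quadratic score of rank at most $2k$, such that one stage on the kept examples gives*

$$\|\Delta-\Delta_t\|_F\le \frac{C\,(1-a_t^2)^{-k}}{\mu(1-t)h}\Big(\frac dn\Big)^{1/4}$$

*with probability at least $1-2e^{-d}$.*

When $k=d$, the score is proportional to $s^\top Hs$, the squared input norm minus the novelty score. Low scores are favored.

**Corollary 1.** *Fix $\mu$, and suppose $h$, $G^*$ and $k_{\rm eff}/k$ are bounded below. Let constants depend on these bounds and on $\mu$. For $n\ge Cdk^4$, with high probability,*

$$\sup_{\text{one stage}}G\;\asymp\;\min\Big\{1,\sqrt{\log(n/d)/k}\Big\}.$$

*For large $k$, reaching $\Delta^*$ to a fixed small accuracy in one stage is possible with $n=de^{Ck}$ and impossible with $n\le de^{ck}$.*

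## 5 EXTENSION TO CURRICULA

**Order alone does not help.** A single pass of SGD has $n$ stages, so Theorem 1 says little about it. Nevertheless, the barrier persists. Each newly used example removes part of the error, and the error is exhausted before much steering can occur (Appendix B).

**Theorem 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds with high probability when $m\log n\le c_\varepsilon k_{\rm eff}$. Every SGD curriculum using each example at most $m$ times satisfies $G\le\varepsilon\sqrt{(1+\mu)G^*}$.*

**Repetition replaces an exponential pool.** The following is our main theorem.

**Theorem 4.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $\Phi$ be any fixed $d\times d$ matrix with*

$$\|\Phi\|\le1,\qquad \operatorname{rank}\Phi\le c_\varepsilon\, d/\log d .$$

*Let $n\ge d^{C_\varepsilon}$, and fix a step size $\eta\in[d^{-2},1/(2d)]$. With high probability, there is a sequence of at most $d^{C_\varepsilon}$ SGD steps on the pool whose product $M$ satisfies $\|M-\Phi\|\le\varepsilon$.*

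To apply it, take $\Phi=P_E\,\mu H(I+\mu H)^{-1}$, where $P_E$ projects onto the row space of $E$. Then $\operatorname{rank}\Phi\le k$ and $E\Phi=E-\Delta^*$.

**Corollary 2.** *For every task pair with $k\le c_\varepsilon d/\log d$ and every $\mu$, with high probability, a polynomial-length SGD curriculum on a polynomial pool of task-2 examples achieves $\|\Delta-\Delta^*\|_F\le\varepsilon$.*

The proof (Appendix C) gives up a small random subspace, on which the new task is simply fitted. Cycling through examples in that subspace simulates training on examples absent from the pool. At first these simulated examples fill only a plane. Reusing the plane extends them to a space of dimension greater than $2k$, where any contraction of rank $k$ can be applied.

## 6 THE LARGE-OUTPUT REGIME

**No curriculum removes forgetting.** The rank condition in Theorem 4 cannot be relaxed to a fixed fraction of $d$ independent of $\varepsilon$.

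**Theorem 5.** *Fix $\alpha\in(0,1]$. Let $P$ be an orthogonal projection of rank $\alpha d$ with $E^\top E\succeq(a/d)P$ and $H\succeq bP$, where $a,b>0$. If $n\le e^{c\alpha d}$, then with high probability every curriculum, of any length, satisfies*

$$\mathcal L_1\ge c\,ab\,\alpha^3\,(k_{\rm eff}/d)^2\,(1-\mathcal L_2)^2 .$$

In the block model of Zheng et al., $P$ projects onto the shared block, $H=\rho_a^2P$, and $E^\top E\propto\eta_sP+(I-P)$. Whenever $\rho_a^2\eta_s>0$, the theorem gives $\mathcal L_1\ge c_0(1-\mathcal L_2)^2$ for a constant $c_0>0$. Hence every curriculum has $F\ge1-1/(4c_0\mu)$.

By contrast, the update $\Delta=E(I-P)$ learns a constant fraction of task 2 with no forgetting. For large fixed $\mu$, replay therefore beats every curriculum by a constant. The same holds for any $k=\Theta(d)$: take $kE^\top E$ to be a projection, and let $H=P$ project onto half of its range.

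## 7 DISCUSSION

Task similarity determines how much replay gains over uniform sampling. The error rank determines how much of that gain is accessible through new-task data. The large-output regime assumed in the earlier residual-score analysis is the least favorable one for selection. At intermediate ranks, conclusions drawn from scores or from a few passes do not describe the limits of curricula.

**Limitations.** We assume noiseless linear targets and whitened Gaussian inputs. The selector knows $E$ and $H$, so the results concern control of the learner and do not imply memory savings. Replay that also updates directions outside the task-2 span can beat our benchmark. The curriculum of Theorem 4 has a large polynomial length and is not a practical method. Ranks between $d/\log d$ and $d$ remain open.

## REFERENCES

Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 1980.

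L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, and L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459, 2024.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. *NeurIPS*, 2024.

E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 2017.

W. Liu et al. Iterative machine teaching. *ICML*, 2017.

Y. Ma, R. Nowak, P. Rigollet, X. Zhang, and X. Zhu. Teacher improves learning by selecting a training subset. arXiv:1802.08946, 2018.

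S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 1993.

R. K. Meany. A matrix inequality. *SIAM Journal on Numerical Analysis*, 1969.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

S. Sanyal, H. Prairie, R. Das, A. Kavis, and S. Sanghavi. Upweighting easy samples in fine-tuning mitigates forgetting. arXiv:2502.02797, 2025.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.

C. X. Zheng et al. Data selection for continual learning: A theoretical analysis of sample scoring under task similarity. arXiv:2612.21719, 2026.

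## A DERIVATION FOR OPTIMAL SELECTION

For a subspace $U$, write $P_U$ for its orthogonal projection and $\Pi_U=I-P_U$. Write $[x]$ for the span of $x$, and $U\ominus V$ for $U\cap V^\perp$.

### A.1 Reduction to a linear functional

Let $v=\|E(H-hI)\|_F$. Since $1-p=\mu hp$, the gradient of $F$ at $pE$ is $2\mu pE(H-hI)$. This gradient is orthogonal to $E$. Completing the square gives

$$G^*=\mu^2p^2\|E(H-hI)(I+\mu H)^{-1/2}\|_F^2,\qquad G^*\le\mu^2p^2v^2\le(1+\mu)G^*. \tag{1}$$

By convexity of $F$, the update $\Delta=E(I-M)$ satisfies

$$G\le2\mu p\,\psi(M),\qquad \psi(M):=\langle E(H-hI),EM\rangle. \tag{2}$$

**Lemma 1** (cf. Mutný et al., 2020). *Every stage matrix is a convex combination of projections $\Pi_U$, where $U$ is spanned by at most $d$ examples.*

*Proof.* Put $z_i=\sqrt{w_i/\lambda}\,s_i$, and let $g_S$ be the Gram determinant of $(z_i)_{i\in S}$, with $g_\emptyset=1$. Cauchy–Binet gives $\det(I+\Sigma_w)=\sum_Sg_S$. Apply this identity again with an extra vector $x$, and subtract:

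$$\det(I+\Sigma_w)\;x^\top(I+\Sigma_w)^{-1}x=\sum_Sg_S\,|\Pi_{\operatorname{span}(z_i:\,i\in S)}\,x|^2.$$

Finally, $g_S=0$ when $|S|>d$. □

**Lemma 2.** *Let $M$ be a random contraction whose law is invariant under conjugation by $SO(d)$. For $x>0$, each of*

$$\psi(M)\le \frac{vx}{\sqrt{k_{\rm eff}}},\qquad \|EM\|_F\le\frac{\|M\|_F}{\sqrt d}+\frac{x}{\sqrt{k_{\rm eff}}}$$

*fails with probability at most $e^{-cdx^2}$.*

*Proof.* An $L$-Lipschitz function on $SO(d)$, with the Frobenius metric and Haar measure, exceeds its mean by $t$ with probability at most $e^{-cdt^2/L^2}$ (Meckes, 2019, Theorem 5.17). Replace $M$ by $OMO^\top$ and condition on $M$.

The function $\psi(OMO^\top)$ is $2v\|E\|$-Lipschitz. It has mean zero because $\psi(I)=0$. The function $\|EOM\|_F$ is $\|E\|$-Lipschitz and has mean square $\|M\|_F^2/d$. □

**Proof of Theorem 1.** By Lemma 1 and linearity, it suffices to bound $\psi$ on products of $T$ subset projections. There are at most $(en/d)^{dT}$ sequences of index sets, and Lemma 2 applies to each. Take $x=C\sqrt{T\log(en/d)}$ in a union bound, and use (1) and (2). □

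### A.2 The matching score

**Proof of Theorem 2.** Let $F_t$ be $F$ with $H$ replaced by $H_t$. Then $F_t=(1-t)F_0+tF$. Moreover, $\Delta_t$ minimizes $F_t$ and $pE$ minimizes $F_0$. Therefore

$$tG(\Delta_t)\ge F_t(pE)-F_t(\Delta_t)=t^2\mu^2p^2\|E(H-hI)(I+\mu H_t)^{-1/2}\|_F^2\ge\frac{t^2G^*}{1+\mu}.$$

The resolvent identity gives $\|\Delta_t-\Delta^*\|_F\le\mu\|H_t-H\|\le\mu(1-t)$.

Set $\theta=1/(\mu(1-t)h)$ and $\Sigma_0=(\mu H_t)^{-1}$. The spectrum of $\Sigma_0$ lies in $[(1-a_t)\theta,\theta]$, and $R:=E-\Delta_t$ satisfies $R(I+\Sigma_0)=E$. Let $V$ be spanned by the rows of $R$ and $R\Sigma_0$, and define

$$\Sigma=\theta^{-1}P_V\Sigma_0P_V+\Pi_V .$$

Then $R(I+\theta\Sigma)=E$. The eigenvalues of $\Sigma$ lie in $[1-a_t,1]$, and at most $2k$ of them differ from one.

Let $\rho$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$. It is a function of the score $s^\top(\Sigma^{-1}-I)s$. Put $\Lambda=(n/d)^{1/4}$ and keep $s_i$ with probability $\min\{1,\rho(s_i)/\Lambda\}$. Let $\widehat\Sigma=(\Lambda/n)\sum_{\rm kept}s_is_i^\top$.

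An eigenvalue $\sigma$ of $\Sigma$ contributes a factor $(\sigma(2-\sigma))^{-1/2}\le(1-a_t^2)^{-1/2}$ to $\mathbb E\rho^2$. After weighting by $\rho^2$, its direction has variance $\sigma/(2-\sigma)\le1$. Hence

$$0\preceq\Sigma-\mathbb E\widehat\Sigma\preceq\Lambda^{-1}\mathbb E[\rho^2ss^\top]\preceq\Lambda^{-1}(1-a_t^2)^{-k}I .$$

For unit $x$, the variables $\mathbf 1_{\rm kept}\langle s_i,x\rangle^2$ are independent and have bounded subexponential norm. Bernstein's inequality on a $1/4$-net gives $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|\le C\Lambda\sqrt{d/n}$ with probability $1-2e^{-d}$.

Give the kept examples unit weights and take $\lambda=n/(\theta\Lambda)$. The remaining error is $E(I+\theta\widehat\Sigma)^{-1}$, which is within $\theta\|\widehat\Sigma-\Sigma\|$ of $R$. □

**Proof of Corollary 1.** Theorem 1 gives the upper bound and the impossibility claim.

For the lower bound, take $t=c\min\{1,\sqrt{\log(n/d)/k}\}$, with $c$ small enough that $(1-a_t^2)^{-k}\le(n/d)^{1/8}$. Since $F$ is Lipschitz on bounded sets, Theorem 2 gives $G\ge c't-C(d/n)^{1/8}$. The first term dominates when $n\ge Cdk^4$.

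To approach $\Delta^*$, instead fix $t$ near one and take $n=de^{Ck}$. □

## B BOUNDS FOR ARBITRARY ORDERINGS

A *word* is a finite product of the projections $\Pi_{[s_i]}$. Write $\hat s_i=s_i/|s_i|$.

### B.1 The cost of using a new example

**Lemma 3.** *Let $\hat s_1,\dots,\hat s_j$ be the first $j$ distinct examples in a word $M$. There are vectors $b_i\in\hat s_i+\operatorname{span}(\hat s_1,\dots,\hat s_{i-1})$ with*

$$\sum_{i\le j}b_ib_i^\top\preceq I-MM^\top\preceq 2I-M-M^\top .$$

*In particular, $(Pb_i)$ and $(P\hat s_i)$ have the same Gram determinant for every matrix $P$.*

*Proof.* Appending $\hat s$ to a prefix $M'$ decreases $M'M'^\top$ by $bb^\top$, where $b=M'\hat s$. The range of $M'-I$ lies in the span of the earlier examples. Keeping only first uses gives the left inequality. The right one is $(I-M)(I-M)^\top\succeq0$. □

**Lemma 4.** *Fix $\delta\in(0,1)$ and a projection $P$ of rank $q$, and let $n\le e^{c\delta d}$. With high probability, for all $j\le q-\delta d$, any $j$ distinct vectors $P\hat s_i$ have Gram determinant at least $(\delta/8)^j$.*

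*Proof.* The Gram determinant of $j$ vectors $Ps_i$ is a product of $j$ independent variables $\chi^2_\nu$, each with $\nu\ge\delta d$. For $r=\lfloor\delta d/4\rfloor$,

$$\mathbb E(\chi^2_\nu)^{-r}=\prod_{i=1}^r(\nu-2i)^{-1}\le(\delta d/2)^{-r}.$$

By Markov's inequality, the product is below $(\delta d/4)^j$ with probability at most $2^{-rj}$. Sum over $j$ and over the at most $n^j$ sets. Finally, with high probability all $|s_i|^2\le2d$. □

### B.2 Bounded reuse

**Proof of Theorem 3.** An SGD step is a convex combination of $I$ and $\Pi_{[s_i]}$. It therefore suffices to bound $\psi$ on words using each example at most $m$ times. Assume $\varepsilon<1$, and put $\delta=\varepsilon^2/64$ and $\kappa=(\delta/8)^{1/\delta}$.

A block $Q$ of $md$ consecutive letters contains at least $d$ distinct examples. Apply Lemmas 3 and 4 to the first $\lfloor(1-\delta)d\rfloor$ of them, with $P=I$. The nonzero eigenvalues of $\sum b_ib_i^\top$ are at most one, and their product is at least $(\delta/8)^d$. At most $\delta d$ of them are therefore below $\kappa$.

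Thus $I-QQ^\top\succeq\kappa P'$ for a projection $P'$ of corank at most $3\delta d$. For every contraction $B$,

$$\|B\|_F^2-\|BQ\|_F^2\ge\kappa\big(\|B\|_F^2-3\delta d\big).$$

Consequently, every prefix $M'$ of length $T_0=md\lceil\kappa^{-1}\log(1/\delta)\rceil$ has $\|M'\|_F^2\le4\delta d$.

Apply Lemma 2 to all words of length at most $T_0$, with $x=C_\delta\sqrt{m\log n}$. There are at most $2n^{T_0}$ of them. Choose $c_\varepsilon$ so that $x/\sqrt{k_{\rm eff}}\le\varepsilon/4$. These words then have $\psi\le v\varepsilon/4$. A longer word, with prefix $M'$ of length $T_0$, has

$$\psi(M)\le v\|EM'\|_F\le v\big(2\sqrt\delta+\varepsilon/4\big)=v\varepsilon/2.$$

Now use (1) and (2). □

### B.3 The forgetting floor

**Proof of Theorem 5.** Suppose a word $M$ uses $N\ge1$ distinct examples, and put $j=\min\{N,\lfloor\alpha d/2\rfloor\}$. Lemma 3, the arithmetic–geometric mean inequality, and Lemma 4 with $\delta=\alpha/2$ give

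$$2\operatorname{tr}P(I-M)\ge\sum_{i\le j}|Pb_i|^2\ge j\alpha/16 .$$

Also $j\ge(\alpha/3)\min\{N,d\}$. The matrix $I-M$ has rank at most $\min\{N,d\}$ and norm at most two. In terms of the nuclear norm, therefore,

$$\operatorname{tr}P(I-M)\ge\frac{\alpha^2}{192}\|I-M\|_* . \tag{3}$$

Inequality (3) defines a closed convex set. Each subset projection is a limit of words, by cyclic projection (Lemma 5a below). By Lemma 1, (3) therefore holds for every curriculum. Combine it with

$$\mathcal L_1\ge\frac{ab}{d}\|P(I-M)P\|_F^2\ge\frac{ab}{\alpha d^2}\big(\operatorname{tr}P(I-M)\big)^2$$

and $1-\mathcal L_2\le2\langle E,E(I-M)\rangle\le2\|I-M\|_*/k_{\rm eff}$. □

## C REPETITION IMPLEMENTS EVERY LOW-RANK CONTRACTION

This appendix proves Theorem 4. Here $k$ denotes the rank of $\Phi$.

### C.1 Setup, notation, and overview

We use only the first $d^{O(1)}$ examples, and let $n$ denote their number. With high probability they all satisfy $d/2\le|s|^2\le3d/2$. Repeating one SGD step $d^2$ times then approximates $\Pi_{[s]}$ with exponentially small error. It suffices to approximate $\Phi$ by a word of length $d^{O(1)}$.

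Rescale the examples to $u=s/\sqrt d$. An example is *fresh* if the construction has not yet inspected it.

**Error conventions.** Assume $\varepsilon<1$. Fix $\delta=c\varepsilon^2$ with $c$ small, and a large absolute integer $L$.

- A quantity is *moderate* if it is at most $d^C$, with $C$ independent of $L$ and $\delta$.
- It is *negligible* if it is at most $d^{-cL}$, with $c>0$ independent of $L$ and $\delta$.
- Exponents written $O(1)$, which govern pool sizes and lengths, may depend on $L$ and $\delta$.

The constants $c$ and $C$ change only a bounded number of times. For large $L$, a moderate multiple of a negligible quantity is therefore negligible.

A contraction is *realizable* if it is within negligible distance of a word of length $d^{O(1)}$. Transposes of realizable contractions are realizable, by reversing the word. So are products of moderately many, since errors add. A subspace $U$ is *available* if $\Pi_U$ is realizable. Distances between subspaces mean distances between their projections.

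A family of vectors is *stable* if it is linearly independent, and its norms and its inverse least singular value are moderate.

**Probabilistic facts.** We use Gaussian concentration and two standard consequences (Vershynin, 2018). Both fail with probability $d^{-\omega(1)}$.

**(P1)** Project $j\le4d$ fresh examples onto a given $D$-dimensional subspace. Their nonzero singular values lie between $|\sqrt D-\sqrt j|/\sqrt d-o(1)$ and $(\sqrt D+\sqrt j)/\sqrt d+o(1)$. They lie in $[0.9,1.1]$ if $j$ and $d-D$ are at most $6\delta d$.

**(P2)** In an ambient space of dimension at least $d/2$, let $U$ be given and $V$ be uniformly random, both of dimension at most $6\delta d$. Then $\|P_UP_V\|\le C\sqrt\delta\le1/2$.

**Overview.** A *dial* is a pair of orthogonal subspaces $(U,K)$, with $\dim K\ge2$, such that $U+[v]$ is available for every nonzero $v\in K$. A dial lets us train on any vector of $K$, at the price of erasing the error on $U$. We build a dial with $\dim K=2$ (C.3), enlarge it (C.4–C.6), and use it to apply $\Phi$ (C.7).

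### C.2 Operations on available subspaces

Given jointly orthonormal vectors $f_1,x_1,\dots,f_r,x_r$, the *rotation of the pairs* $(f_a,x_a)$ is the map $O_\theta$ with

$$O_\theta f_a=\cos\theta\,f_a+\sin\theta\,x_a,\qquad O_\theta x_a=\cos\theta\,x_a-\sin\theta\,f_a,$$

which fixes their orthogonal complement.

**Lemma 5.**

*(a) Sums. Let $U=U_1+\dots+U_N$ and $\sum_iP_{U_i}\succeq\gamma P_U$. Then $\Pi_U$ is within $\beta$ of $(\Pi_{U_N}\cdots\Pi_{U_1})^r$ for $r=\lceil2N^2\gamma^{-1}\log(1/\beta)\rceil$.*

*(b) Rotations. Let $O_\theta$ rotate pairs with $f_a\perp U$ and $x_a\in U$, and let $|\theta_1|\le\pi$. If $O_\theta U$ is available for all $\theta$ between $0$ and $\theta_1$, then $O_{\theta_1}\Pi_U$ is realizable.*

*(c) Conjugation. Let $O$ be orthogonal and $O\Pi_U$ realizable. Then $OU$ is available. A subspace $V\supseteq U$ is available if and only if $OV$ is.*

*Proof.* (a) The product fixes $U^\perp$ and preserves $U$. For $x_0\in U$, put $x_i=\Pi_{U_i}x_{i-1}$ and

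$$D=|x_0|^2-|x_N|^2=\sum_i|x_i-x_{i-1}|^2.$$

Then $|P_{U_i}x_0|\le|x_0-x_i|\le\sqrt{ND}$. Squaring and summing gives $D\ge\gamma|x_0|^2/N^2$.

(b) Apply $\Pi_{O_\theta U}$ successively at $\theta=0,\theta_1/N,\dots,\theta_1$. The product equals $O_{\theta_1}\Pi_U$, except that the images of the $f_a$ are multiplied by $\cos^N(\theta_1/N)=1-O(1/N)$. If each factor has error at most $\beta=d^{-cL}$, take $N=\lceil\beta^{-1/2}\rceil$.

(c) With $Q=O\Pi_U$, we have $QQ^\top=\Pi_{OU}$, $\;Q\Pi_VQ^\top=\Pi_{OV}$, and $Q^\top\Pi_{OV}Q=\Pi_V$. □

By (a), a sum of moderately many available subspaces is available whenever $1/\gamma$ is moderate. This holds if the sum has a stable basis, each of whose members lies in one summand.

*The span of any at most $d/2$ examples is also available.* Indeed, an example lies within $n^{-2}$ of the span of a given set of at most $d/2$ others with probability at most $(Cn^{-2})^{d/2}$. A union bound excludes all such events, so $\gamma\ge n^{-C}$. The factors here are exact, so $\gamma$ affects only the length of the word.

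**Lemma 6.** *Let $(U,K)$ be a dial, let $y\in K$ be a unit vector, and put $U'=U+[y]$.*

*(a) $O\Pi_{U'}$ is realizable for every $O\in SO(K)$, extended by the identity on $K^\perp$.*

*(b) Let $u_1,\dots,u_N$ be moderately many examples. Suppose that the vectors $\bar u_j=\Pi_{U+K}u_j$ have norm at least $1/2$, span $Y$, and satisfy $\sum_j\bar u_j\bar u_j^\top\succeq P_Y/4$. Let $O_\theta$ rotate pairs with $f_a\in K\ominus[y]$ and $x_a\in Y$. If $|\theta|<\pi/2$ and*

$$\tan^2\theta\,\sum_a\langle x_a,u_j\rangle^2\le|P_Ku_j|^2\quad\text{for all }j, \tag{4}$$

*then $O_\theta\Pi_{U'+Y}$ is realizable.*

*Proof.* (a) Let $Q$ rotate a plane of $K$ containing $y$. For every $O\in SO(K)$, Lemma 5b realizes $(OQO^\top)\Pi_{OU'}$. Multiplying on the right by $O\Pi_{U'}$ gives $OQ\Pi_{U'}$.

Every element of $SO(K)$ is a product of $O(d^2)$ such rotations $Q$. To see this, use Givens rotations in an orthonormal basis containing $y$. A rotation of a coordinate plane $(f,g)$ is conjugate to one of $(y,g)$ by a quarter turn of $(y,f)$.

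(b) Let $z\in K\ominus[y]$ satisfy $|z|\le|P_Ku_j|$. Choose $O\in SO(K)$ with $O^\top P_Ku_j\in z+[y]$. The subspace $OU'+[u_j]$ is available by Lemma 5a. By part (a) and Lemma 5c, so is

$$U'+[O^\top u_j]=U'+[\bar u_j+z].$$

For $x\in Y$, put $\Gamma x=x-\tan\theta\sum_a\langle x_a,x\rangle f_a$. Then $\Gamma Y=O_\theta Y$ and $|\Gamma x|\ge|x|$. By (4), each $U'+[\Gamma\bar u_j]$ is available and $|\Gamma\bar u_j|\le2$. Moreover,

$$\sum_j(\Gamma\bar u_j)(\Gamma\bar u_j)^\top\succeq P_{\Gamma Y}/4.$$

Lemma 5a shows that $O_\theta(U'+Y)$ is available. The same holds at all smaller angles, so Lemma 5b applies. □

### C.3 A two-dimensional dial

**Lemma 7.** *Let $\mathcal T$ be a given subspace of dimension $\nu=O(1)$. Using $d^{O(1)}$ fresh examples, with high probability we obtain a subspace $J\supseteq\mathcal T$ such that:*

- *$\dim J\le\delta d$, and $J$ is within $d^{-2L}$ of a span $\widehat J$ of examples;*
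- *$J\ominus\mathcal T$ is uniformly distributed in $\mathcal T^\perp$, given its dimension.*

*Proof.* For each vector in an orthonormal basis of $\mathcal T$, run $\lfloor\delta d/\nu\rfloor$ steps of matching pursuit (Mallat & Zhang, 1993). Each step inspects $N=d^B$ fresh examples and chooses the one with the largest squared cosine to the current residual. It then removes the residual's component along that example.

A fresh example has squared cosine at least $(\log N)/(2d)$ with probability at least $N^{-2/3}$. With high probability, every step therefore achieves this value. Each final squared residual is then at most $d^{-\delta B/(3\nu)}$.

Let $\widehat J$ be the span of all chosen examples. For large $B$, every unit vector of $\mathcal T$ is within $d^{-2L}$ of $\widehat J$. Thus $J=\mathcal T\oplus(\widehat J\cap\mathcal T^\perp)$ has the same dimension as $\widehat J$ and is within $d^{-2L}$ of it. The procedure commutes with rotations fixing $\mathcal T$ pointwise, which gives uniformity. □

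We now use a few planted linear relations to encode many directions, in the spirit of the extended formulations of polygons by Ben-Tal & Nemirovski (2001).

Let $b=\lfloor\sqrt d\rfloor$ and $\xi=d^{-L}$. Take fresh examples $y_0$, $e_0$ and $u_{i,a}$, for integers $0\le i\le2L$ and $|a|\le b$. Apply Lemma 7 to the span $\mathcal T$ of

$$\tau_i=\sum_au_{i,a}-\xi b^{\,i-L}e_0\quad(0\le i\le 2L),\qquad \tau_*=\sum_{i,a}a\,u_{i,a}+\xi y_0 .$$

Call $u_{i,a}$ *retained* if $a\ne0$ and $(i,a)\ne(0,1)$. Let $U_1$ be the span of $J$ and the retained examples.

**Stability.** The family $\{u_{i,a},y_0,e_0\}$ is stable by (P1). We can solve for $u_{0,1}$ using $\tau_*$, and then for each $u_{i,0}$ using $\tau_i$, with moderate coefficients. Hence the $\tau$'s, the retained examples, $y_0$ and $e_0$ form a stable family. By (P2) in $\mathcal T^\perp$, it remains stable after adding an orthonormal basis of $J\ominus\mathcal T$.

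**Selecting a direction.** For digits $a_0,\dots,a_{2L}\in\{-b,\dots,b\}$, set

$$t=\sum_ia_ib^{\,i-L},\qquad S=\widehat J+\operatorname{span}\{u_{i,a}:a\ne a_i\}.$$

The subspace $S$ is a span of examples, so it is available. In the identity

$$\tau_*-\sum_ia_i\tau_i=\sum_{i,a}(a-a_i)u_{i,a}+\xi(y_0+te_0),$$

the omitted examples have coefficient zero. The left side lies in $J$ and has moderate norm. Dividing by $\xi$ shows that $y_0+te_0$ is within negligible distance of $S$. Each omitted example $u_{i,a_i}$ is too, by the formula for $\tau_i$ and the bound $\xi b^L\le d^{-L/2}$.

After normalizing $y_0+te_0$, the subspace $U_1+[y_0+te_0]$ thus has a stable basis within negligible distance of $S$. Counting generators shows that $\dim S$ is at most its dimension. The two subspaces are therefore within negligible distance.

The values of $t$ include all multiples of $b^{-L}$ in $[-b^L,b^L]$. So the lines $[y_0+te_0]$ approximate every line of $\operatorname{span}(y_0,e_0)$ within $O(b^{-L})$. With $K_1=\Pi_{U_1}\operatorname{span}(y_0,e_0)$, the pair $(U_1,K_1)$ is a dial.

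### C.4 Making fresh examples adjustable

Let $y,e$ be an orthonormal basis of $K_1$. Inspect fresh examples until $m=\lfloor\delta d\rfloor$ of them, $w_1,\dots,w_m$, satisfy $|P_{K_1}w_j|\ge d^{-1/2}$. Each passes with constant probability. Their components $\bar w_j=\Pi_{U_1+K_1}w_j$ remain independent Gaussians, so (P1) applies to them. Define

$$Y=\operatorname{span}(\bar w_j),\qquad U_2=U_1+[y]+Y,\qquad X_2=(U_2+[e])^\perp .$$

**Claim.** *For a fresh example $u$, except with probability $d^{-\omega(1)}$,*

$$U_2+[P_{X_2}u+te]\ \text{ is available for all }|t|\le c_1:=\delta/20. \tag{5}$$

*Proof.* Let $w_j^*$ be the basis of $Y$ dual to the $\bar w_j$. Put

$$\tilde x=\sum_j\operatorname{sign}\langle w_j^*,u\rangle\,w_j^*,\qquad x=\tilde x/|\tilde x| .$$

By (P1), $\sqrt m/2\le|\tilde x|\le2\sqrt m$. Thus $|\langle x,w_j\rangle|\le2/\sqrt m$ for every $j$.

The quantity $\langle\tilde x,u\rangle=\sum_j|\langle w_j^*,u\rangle|$ has mean at least $0.7m/\sqrt d$ and is $2\sqrt m$-Lipschitz in $u$. Hence $\langle x,u\rangle\ge\frac14\sqrt{m/d}$, except with probability $e^{-cm}$.

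Let $O_\theta$ rotate the pair $(e,x)$. Condition (4) holds for $|\tan\theta|\le\frac12\sqrt{m/d}$, so $O_\theta\Pi_{U_2}$ is realizable for these angles. Since $|P_{X_2}u|\ge1/2$, the sum $O_\theta U_2+[u]$ is available. By conjugation, so is

$$U_2+[O_\theta^\top u]=U_2+\big[P_{X_2}u+(\cos\theta\,\langle u,e\rangle+\sin\theta\,\langle u,x\rangle)\,e\big].$$

Since $\langle u,e\rangle=o(1)$, the coefficient of $e$ covers $[-c_1,c_1]$. □

A union bound gives (5) for all examples used from now on.

### C.5 Moving the adjustable direction

Set

$$q=\lceil(k+\log d)/\delta\rceil,\qquad \theta_0=\arctan(c_1/2),$$

and let $\ell$ be the least integer with $\cos^\ell\theta_0\le d^{-L}$. Then $\ell\le CL\delta^{-2}\log d$. For small $c_\varepsilon$, the rank assumption gives $q\ell\le\delta d$. This is the source of the logarithm in Theorem 4.

Take $q$ groups of $\ell$ fresh examples, and consider one group. Let $\bar u_1,\dots,\bar u_\ell$ be its projections onto $X_2$. Put $Z_{\ge j}=\operatorname{span}(\bar u_j,\dots,\bar u_\ell)$ and $Z=Z_{\ge1}$. Write the component of $\bar u_j$ orthogonal to $Z_{\ge j+1}$ as $d_jg_j$, where $|g_j|=1$ and $0<d_j\le2$.

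Rotating the pair $(e,g_j)$ through $\theta\in[0,\theta_0]$ carries $U_2+Z_{\ge j}$ to

$$U_2+Z_{\ge j+1}+[\bar u_j-d_j\tan\theta\;e].$$

This subspace is available by (5), (P1) and Lemma 5a. By Lemma 5b, $O_j\Pi_{U_2+Z_{\ge j}}$ is realizable, where $O_j$ is the rotation through $\theta_0$.

For $i<j$, the rotation $O_i$ fixes $U_2+Z_{\ge j}$ pointwise. Applying these operators in the order $j=1,\dots,\ell$ therefore realizes $O\Pi_{U_2+Z}$, where $O=O_\ell\cdots O_1$. Furthermore,

$$Oe=\cos^\ell\theta_0\;e+\sum_j\sin\theta_0\cos^{j-1}\theta_0\;g_j .$$

So $Oe$ is within $2d^{-L}$ of a unit vector $r\in Z$. Since $O$ preserves $Z+[e]$, the available subspace $O(U_2+Z)$ is within negligible distance of

$$V=U_2+[e]+(Z\ominus[r]).$$

Now let $u$ be a later fresh example, and put $u'=\Pi_{U_2+[e]+Z}\,u$. By (5) and Lemma 5a, $U_2+Z+[u'+te]$ is available for $|t|\le c_1$. Its image under $O$ is available by Lemma 5c, and is within negligible distance of $V+[u'+tr]$. Modulo $V$, we have $u=u'+\langle u,r\rangle r$, where $\langle u,r\rangle=o(1)$.

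Index the groups by $a$. We have shown that, for every later example $u$,

$$V_a\ \text{ and }\ V_a+[u+tr_a]\ \text{ are available for all } a\le q,\ |t|\le c_1/2. \tag{6}$$

Take an orthonormal basis of $U_2+[e]$ and, for each $a$, an orthonormal basis of $Z_a$ containing $r_a$. By (P1) for all $q\ell$ examples together, their union $\mathcal B$ is stable. Removing the $r_a$ from $\mathcal B$ leaves a basis of $U_3=\sum_aV_a$.

### C.6 A dial of large dimension

Take fresh examples $u_1,\dots,u_q$, and apply Lemma 7 to the line spanned by $\tau=\sum_au_a$. This gives an available subspace $J'\ni\tau$.

The family consisting of $\mathcal B$, the vectors $u_1,\dots,u_{q-1},\tau$, and an orthonormal basis of $J'\ominus[\tau]$ is stable. This follows from (P1) for the $u_a$, and then from (P2) in $[\tau]^\perp$. Define

$$U_4=U_3+J'+\operatorname{span}(u_1,\dots,u_{q-1}),\qquad K=\Pi_{U_4}\operatorname{span}(r_1,\dots,r_q).$$

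Then $\dim K=q$. We show that $(U_4,K)$ is a dial.

Let $\beta=d^{-cL}$ bound the errors in (6) and the error for $J'$, and put $\zeta=\beta^{1/4}$. Let $v=\sum_at_ar_a$ with $\sum_at_a^2=1$, and consider

$$S=J'+\sum_{a\le q}\big(V_a+[u_a+\zeta t_ar_a]\big).$$

Since $\sum_a(u_a+\zeta t_ar_a)=\tau+\zeta v$, we have exactly

$$S=U_3+J'+\operatorname{span}\{u_a+\zeta t_ar_a:a<q\}+[v].$$

This expression gives a basis of $S$ that is a negligible perturbation of a stable basis of $U_4+[v]$. The two subspaces are therefore within negligible distance.

It remains to show that $S$ is available. In the basis just given, replace $v$ by

$$u_q+\zeta t_qr_q=\tau+\zeta v-\sum_{a<q}(u_a+\zeta t_ar_a).$$

Every basis vector now lies in one of the available summands defining $S$. The least singular value is at least $\zeta d^{-C}$. Lemma 5a therefore applies with $\gamma\ge\zeta^2d^{-C}$. The resulting word has length $d^{O(1)}$ and error at most

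$$d^C\zeta^{-2}\beta\log(1/\beta)=d^C\beta^{1/2}\log(1/\beta),$$

which is negligible. Hence $U_4+[v]$ is available, as required.

### C.7 Back to the target contraction

The subspace $U_4+K$ has dimension at most $6\delta d$. Its construction depends on $\Phi$ only through $k$, and commutes with rotations of the pool. It is therefore uniformly distributed, given its dimension.

Let $X=(U_4+K)^\perp$. Applying (P2) to the row and column spaces of $\Phi$ gives

$$\|\Phi-P_X\Phi P_X\|\le C\sqrt\delta. \tag{7}$$

Write a singular value decomposition

$$P_X\Phi P_X=\sum_{a\le k}\sigma_a\,x_a'x_a^\top,\qquad x_a,x_a'\in X,\quad \sigma_a\in[0,1].$$

Since $q\ge2k+1$, we can choose orthonormal vectors $y',f_1,\dots,f_k,f_1',\dots,f_k'$ in $K$. Put $K_0=K\ominus[y']$.

**Moving between $X$ and the dial.** Take $4d$ fresh examples $u_j$. By (P1), their projections onto $X$ satisfy the hypotheses of Lemma 6b with $Y=X$. Chi-square tail bounds and $q\ge(k+\log d)/\delta$ give, with high probability and for all $j$,

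$$|P_Ku_j|^2\ge\frac q{2d},\qquad \sum_a\langle x_a,u_j\rangle^2\le\frac{10(k+\log d)}d\le\frac{10\delta q}{d}.$$

The same bound holds for the $x_a'$. So (4) holds with $\tan\theta=(20\delta)^{-1/2}$.

Let $O_\theta$ rotate the pairs $(f_a,x_a)$, and let $O'_\theta$ rotate the pairs $(f_a,x'_a)$. Since $\Pi_{U_4+[y']+X}=P_{K_0}$, Lemma 6b shows that $P_{K_0}$, $O_\theta P_{K_0}$ and $O'_\theta P_{K_0}$ are realizable.

**Applying the singular values.** Let $K_f=\operatorname{span}(f_a)$. Its orthogonal complement is the sum of $U_4+[y']+X$ and the subspaces $U_4+[v]$, for $v$ in an orthonormal basis of $K_0\ominus K_f$. Hence $P_{K_f}$ is realizable.

Let $Q\in SO(K)$ rotate each $f_a$ toward $f_a'$ through the angle $\arccos\sigma_a$. By Lemma 6a, the operator

$$D=P_{K_f}\,Q\,\Pi_{U_4+[y']}\,P_{K_f}=\sum_a\sigma_af_af_a^\top$$

is realizable.

**Conclusion.** The product

$$(O'_\theta P_{K_0})\,D\,(O_\theta P_{K_0})^\top=\sum_a\sigma_a(\cos\theta\,f_a+\sin\theta\,x'_a)(\cos\theta\,f_a+\sin\theta\,x_a)^\top$$

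is realizable. It differs from $P_X\Phi P_X$ by at most $2(\pi/2-\theta)\le2\sqrt{20\delta}$ in operator norm. With (7), this gives a word of length $d^{O(1)}$, on $d^{O(1)}$ examples, within $C\sqrt\delta+o(1)<\varepsilon$ of $\Phi$. Theorem 4 follows. □
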